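# Minimax-Optimal Node Embeddings for Intensity-Driven Hypergraph Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Intensity-driven generators such as HYVINT place node $i$ in hyperedge $j$ with probability $1-e^{-\lambda_{ij}}$. The $n\times m$ intensity matrix has rank at most $K$ and entries of order $\bar\lambda$. Hong, Xu and Yu bound the normalized node-side generation error by $O_p(KL_{m,n}/(m\wedge n))$, with $L_{m,n}$ logarithmic, under additional hypotheses on their posterior. We determine the minimax rate of this error, comparing embeddings up to a change of latent basis. For fixed $K\ge2$ and $n\ge200K$, it is

$$1\wedge\Big(\frac1{m\bar\lambda}+\frac1{\bar\lambda\sqrt{nm}}+\frac1n\Big).$$

This holds at every sparsity level and aspect ratio, without eigenvalue or incoherence conditions, and a polynomial-time estimator attains it. The result removes the logarithm for dense or very long incidence matrices. It also shows that the earlier rate is not uniformly attainable for sufficiently sparse ones. Under an eigenvalue condition, the improvement over the earlier rate can be polynomial.

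## 1 Introduction

A latent-variable generator for hypergraphs first learns node embeddings, and then uses them to decode newly sampled hyperedge embeddings. An error on the node side therefore enters every generated hyperedge. Its size is hard to determine, because hyperedges are often much more numerous than nodes while each contains only a few of them. Three lines of work bear on this question.

**Latent Embedding Generators.** Wu, Xu and Zhu (2024) study constrained likelihood estimation in a logistic embedding model, recovering the embeddings under nondegenerate second moments. Wu et al. (2025) build a diffusion generator on that model. Li et al. (2026) prove consistency of marginal likelihood estimation with parametric hyperedge random effects.

The closest work is HYVINT (Hong, Xu and Yu 2026), which uses the Bernoulli–Poisson link (see also Zhou 2015). For fixed $K$, its main theorem bounds the node-side Kullback–Leibler error $\Delta$ by

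$$\frac{\Delta}{nm\bar\lambda}=O_p\Big(\frac{KL_{m,n}}{m\wedge n}\Big),\qquad L_{m,n}=\log(m+n)+\log(1/\bar\lambda).\tag{1}$$

The theorem assumes several further hypotheses, including a posterior tail condition.

**Estimation of the Whole Matrix.** Low-rank Poisson and Bernoulli mean matrices can be estimated at optimal or nearly optimal rates (Jain and Orlitsky 2020; McRae and Davenport 2021). These bounds pay for all $K(m+n)$ parameters. They give no consistency when hyperedges have bounded expected size.

**One-Sided Subspace Estimation.** The short side of a long matrix can be easier to learn than the matrix itself (Cai and Zhang 2018). Correcting the diagonal of the Gram matrix exploits this under sparse or heteroskedastic noise (Florescu and Perkins 2016; Cai et al. 2021; Ndaoud, Sigalla and Tsybakov 2022; Zhang, Cai and Wu 2022). The density scale $1/\sqrt{nm}$ is known from this literature. Stephan and Zhu (2023) reach it without logarithms in matrix completion, for delocalized singular vectors above a spectral threshold. These results concern linear observations and rely on block structure or spectral conditions.

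In the intensity model the link is nonlinear, and a latent direction may be weak or supported on a few nodes. We therefore estimate a subspace that predicts intensities well, without trying to recover each direction. Nodes of high leverage are few, so ignoring them costs little. Capping the leverage in turn suppresses the localized noise that produces logarithms in sparse spectral methods. Our contributions are the following.

- We give a polynomial-time estimator with a finite-sample bound for all $m$, $n$, $K$ and $\bar\lambda$ (Theorem 3.1).
- We prove lower bounds that identify the minimax rate (Theorem 3.2 and Corollary 3.3).
- We prove a logarithm-free inequality for diagonal-deleted Bernoulli Gram matrices at every density and aspect ratio (Proposition 2.4).

## 2 Methodology

### 2.1 Preliminaries

Let $B=(b_{ij})\in\{0,1\}^{n\times m}$ be the incidence matrix, and let $1\le K\le n$. We absorb the activity parameters of HYVINT into the embeddings, writing $u_i=\alpha_{v_i}\boldsymbol\theta_{v_i}$ and $r_j=\rho_{e_j}\boldsymbol\beta_{e_j}$. The matrix $U\in\mathbb R_+^{n\times K}$ has rows $u_i^\top$, and $r_1,\dots,r_m\in\mathbb R_+^K$ are i.i.d. from an unknown law $\mathbb P_R$. Given $\Lambda=(\lambda_{ij})=(u_i^\top r_j)$, the incidences are independent, with

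$$b_{ij}\sim\mathrm{Bernoulli}(f(\lambda_{ij})),\qquad f(t)=1-e^{-t}.$$

Let $M=\mathbb E[Urr^\top U^\top]$ for $r\sim\mathbb P_R$. Fix $c_0\in(0,1)$, $\bar\lambda\in(0,1/2]$ and $\mu\ge0$.

**Condition 2.1.** Almost surely, $c_0\bar\lambda\le u_i^\top r\le\bar\lambda$ for all $i$. The $K$th largest eigenvalue of $M$ is at least $\mu n\bar\lambda^2$.

Let $\mathcal P(\mu)$ be the set of such pairs $(U,\mathbb P_R)$. Our main case is $\mu=0$, where the eigenvalue requirement is empty. Estimators may use $K,c_0,\bar\lambda$ and $\mu$. Constants $c,C>0$ depend only on $c_0$, and $1/0=\infty$.

Write $[t]$ for $t$ clipped to $[c_0\bar\lambda,\bar\lambda]$. Let $\mathrm{kl}(s,t)$ be the KL divergence from $\mathrm{Bernoulli}(f(s))$ to $\mathrm{Bernoulli}(f(t))$. The node-side error of $\widehat U\in\mathbb R^{n\times K}$ for $m$ new hyperedges is

$$\Delta(\widehat U)=m\inf_{A\in\mathbb R^{K\times K}}\mathbb E_{r\sim\mathbb P_R}\sum_{i=1}^n\mathrm{kl}\big(u_i^\top r,\,[\widehat u_i^\top Ar]\big).\tag{2}$$

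**Remark 2.2.** Hong et al. write this error without $A$. Some alignment is unavoidable, since $(U,r)$ and $(2U,r/2)$ produce the same data. Their analysis passes to the invariant quantity $\|\widehat\Lambda-\Lambda\|_F^2$, with $\widehat\Lambda$ clipped to constant multiples of $\bar\lambda$. We bound that quantity as well. Our lower bounds also hold when $A$ is fixed to be the identity.

### 2.2 The Framework of the Estimator

Let $g(t)=t-f(t)$. Both $g$ and clipping act entrywise on matrices, and $\mathrm{SVD}_K$ denotes a best approximation of rank at most $K$. Set

$$N=n+\sqrt{nm}+m\bar\lambda,\qquad\gamma=\frac{m\bar\lambda}{N}\wedge\frac1{\mu n},$$

$$\mathcal F(\gamma)=\{Q:\ 0\preceq Q\preceq I_n,\ \operatorname{tr}Q\le K,\ \max_iQ_{ii}\le\gamma\}.$$

**Algorithm 1.**

1. *Correct the link.* Start with all entries of $\Lambda^{(0)}$ equal to $\bar\lambda$. For $T=\lceil3\log(nm)\rceil$ steps, set $\Lambda^{(t+1)}=[\mathrm{SVD}_K(B+g(\Lambda^{(t)}))]$. Put
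$$Y=B+g(\Lambda^{(T)}),\qquad G=YY^\top-\operatorname{diag}(B\mathbf 1).$$
2. *Cap the leverage.* Find $\widehat Q\in\mathcal F(\gamma)$ that maximizes $\langle G,Q\rangle$ to within $\bar\lambda$.
3. *Round to rank $K$.* Let $\mathcal W$ be spanned by the eigenvectors of $\widehat Q$ with eigenvalue at least $1/2$. Let $\widehat P$ maximize $\langle G,\cdot\rangle$ over orthogonal projections of rank at most $K$ with range in $\mathcal W$. Output a basis $\widehat U$ of that range, padded with zero columns, and $\widehat\Lambda=[\widehat PY]$.

The algorithm uses $T$ singular value decompositions, one semidefinite program and two eigendecompositions. Stage 1 is a form of singular value projection (Jain, Meka and Dhillon 2010). Stage 2 adds a diagonal constraint to the Fantope relaxation of Vu et al. (2013).

### 2.3 Link Correction and Gram Concentration

Write $\Xi=B-f(\Lambda)$ and $E=g(\Lambda^{(T)})-g(\Lambda)$, so that $Y=\Lambda+\Xi+E$. The first proposition controls the remaining nonlinearity.

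**Proposition 2.3.** Under Condition 2.1,

$$\|E\|_F\le15\bar\lambda\sqrt K\,(1+\|\Xi\|),\qquad\mathbb E\|\Xi\|^4\le C(n+m\bar\lambda)^2.$$

The second explains the leverage cap.

**Proposition 2.4.** Let $B$ have independent Bernoulli entries with means at most $p$. Let $H$ be $(B-\mathbb EB)(B-\mathbb EB)^\top$ with its diagonal set to zero. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le C$ such that, for all $Q\succeq0$,

$$|\langle H,Q\rangle|\le\zeta\Big\{p(n+\sqrt{nm})\operatorname{tr}Q+n\max_iQ_{ii}\Big\}.$$

Its proof adapts the light and heavy pair method of Friedman, Kahn and Szemerédi (1989) and Feige and Ofek (2005). The use of Grothendieck's inequality follows Guédon and Vershynin (2016). The Supplementary Material below contains every proof.

## 3 Theoretical analysis

Define

$$\Psi_\mu=n+\Big(\sqrt{nm}\wedge\frac1{\mu\bar\lambda}\Big)+m\bar\lambda\Big(1\wedge\frac1{\mu n}\Big)+m\bar\lambda^2.$$

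In particular, $N\le\Psi_0\le2N$.

**Theorem 3.1.** For every model in $\mathcal P(\mu)$, Algorithm 1 satisfies

$$\mathbb E\Delta(\widehat U)\le C\min\{nm\bar\lambda,\ K\Psi_\mu\},\qquad\mathbb E\|\widehat\Lambda-\Lambda\|_F^2\le CK(m+n)\bar\lambda.$$

Without the requirement of polynomial time, the first bound is also attained by an estimator with nonnegative entries.

**Theorem 3.2.** Let $K\ge2$ and $n\ge200K$, and let $\widehat U$ be any estimator.

(a) If $0\le\mu\le c/K$, there is a model in $\mathcal P(\mu)$ under which, with probability at least $1/4$,

$$\Delta(\widehat U)\ge c\min\Big\{\frac{nm\bar\lambda}K,\ Kn+K\Big(\sqrt{nm}\wedge\frac1{\mu\bar\lambda}\Big)\Big\}.$$

(b) There is a model in $\mathcal P(0)$ under which $\Delta(\widehat U)\ge cKm\bar\lambda$ with probability at least $1/4$.

**Corollary 3.3.** Let $K\ge2$, $n\ge200K$ and

$$\psi=K\Big(\frac1{m\bar\lambda}+\frac1{\bar\lambda\sqrt{nm}}+\frac1n\Big).$$

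Then

$$c\,(K^{-1}\wedge\psi)\ \le\ \inf_{\widehat U}\sup_{\mathcal P(0)}\frac{\mathbb E\Delta(\widehat U)}{nm\bar\lambda}\ \le\ C\,(1\wedge\psi).$$

If $\mu\le c/K$ and $m\bar\lambda^2\le n$, the same holds over $\mathcal P(\mu)$ with $\psi=K\Psi_\mu/(nm\bar\lambda)$.

The corollary combines the two theorems. For its last sentence, note that when $m\bar\lambda^2\le n$, the first two terms of $\Psi_\mu$ dominate the other two.

The rate is thus exact for fixed $K$, and its dependence on $K$ is exact once $\psi\le1/K$. Each term of $\psi$ has its own cause. The first is present even if the hyperedge embeddings are known. The second is the cost of not knowing them. The third arises because a factor that acts on a single node is invisible in binary data, much as in classical factor analysis (Anderson and Rubin 1956).

For fixed $K\ge2$, the comparison with (1) is as follows.

- **Dense or long matrices.** If $\bar\lambda\asymp1$ or $m\bar\lambda^2\ge n$, then $\psi\asymp K/(m\wedge n)$. The factor $L_{m,n}$ and the posterior hypotheses disappear, and no further gain is possible over $\mathcal P(0)$.
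- **Sparse matrices.** If $L_{m,n}=o(m\wedge n)$ and $\bar\lambda L_{m,n}=o(\sqrt{n/(m\vee n)})$, then the rate in (1) is $o(1\wedge\psi)$. No estimator attains it uniformly over $\mathcal P(0)$, even in probability. As $n\to\infty$, uniform consistency is possible exactly when $m\bar\lambda\to\infty$ and $nm\bar\lambda^2\to\infty$. This permits bounded hyperedge sizes.
- **Well-conditioned models.** If $\mu\asymp1$, $n\bar\lambda\asymp1$ and $n\le m\le n^3$, the normalized error is $O(n/m)$. At $m=n^3$ this is $n^{-2}$, whereas (1) gives $n^{-1}\log n$.

The precise hypotheses of (1) are stated in a supplement that was not available to us. We therefore do not claim that the conditional statement (1) is false. Theorem 3.2 shows that those hypotheses must exclude our examples in the sparse regime.

## 4 Conclusion

We have determined the minimax node-side error of intensity-driven hypergraph generation for fixed latent dimension, and attained it in polynomial time. The upper bounds concern Algorithm 1. We do not analyze HYVINT's variational optimizer or its diffusion stage. Our bounds may fail to match when $K$ grows with $\psi>1/K$, or when $\mu>0$ and $m\bar\lambda^2>n$.

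# Supplementary Material

## A Standard Tools

Write $p=\bar\lambda$. KL divergence lies between squared Hellinger distance and $\chi^2$ divergence, and $e^{-1/2}\le f'\le1$ on $[0,p]$. Hence

$$c(s-t)^2/p\le\mathrm{kl}(s,t)\le C(s-t)^2/p\qquad(s,t\in[c_0p,p]).\tag{3}$$

We use the following standard facts. For the first three, see Boucheron, Lugosi and Massart (2013).

- **Bennett.** A sum of independent centered variables, bounded by $b$ and with total variance at most $v$, exceeds $u$ with probability at most $(ev/(bu))^{u/b}$.
- **Convex concentration.** A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **Bounded differences.** If changing one of $k$ independent variables changes $\Phi$ by at most $b$, then $\log\mathbb Ee^{s\Phi}\le s\mathbb E\Phi+s^2kb^2/8$.
- **Nets.** A symmetric convex body in $\mathbb R^n$ has a $1/4$-net of size at most $9^n$ in its own norm. The supremum of a bilinear form over two such bodies is at most twice its maximum over the nets.
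- **Grothendieck.** For unit vectors $z_i$, $|\sum H_{ii'}\langle z_i,z_{i'}\rangle|\le2\max_{s,s'\in\{\pm1\}^n}s^\top Hs'$.
- **Sauer–Shelah.** For $K\le n$, the vectors $v$ of a subspace of $\mathbb R^n$ of dimension at most $K$ produce at most $(en/K)^K$ patterns $(\mathbb I[v_i>0])_i$.
- **Fano.** If each fixed output succeeds on a set of parameters $\sigma$ of prior mass at most $e^{-h}$, then any estimator succeeds with probability at most $(I(\sigma;B)+\log2)/h$.

## B Proof of Proposition 2.3

On $[0,p]$ we have $0\le g'=f\le p\wedge0.4$. Put $E_t=g(\Lambda^{(t)})-g(\Lambda)$ and $L=\mathrm{SVD}_K(\Lambda+\Xi+E_t)$. Since $L$ is a best approximation and $L-\Lambda$ has rank at most $2K$,

$$\|L-\Lambda\|_F^2\le2\langle\Xi+E_t,L-\Lambda\rangle\le2\big(\sqrt{2K}\|\Xi\|+\|E_t\|_F\big)\|L-\Lambda\|_F.$$

Clipping does not increase the error, so

$$\|\Lambda^{(t+1)}-\Lambda\|_F\le0.8\|\Lambda^{(t)}-\Lambda\|_F+2\sqrt{2K}\|\Xi\|.$$

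As $0.8^T\sqrt{nm}\le1$, the final error is at most $1+10\sqrt{2K}\|\Xi\|$. The bound $g'\le p$ gives the first claim.

Now condition on $\Lambda$. For a unit vector $v$, the function $\|\Xi^\top v\|_2$ is convex and 1-Lipschitz in $B$, with mean at most $\sqrt{mp}$. A net gives $\mathbb P(\|\Xi\|>2\sqrt{mp}+2t)\le9^ne^{-t^2/2}$. Integrating proves the second claim. ∎

## C Proof of Proposition 2.4

Append zero columns so that $m\ge n$. It suffices to prove the bound with $d=p\sqrt{nm}$ as the coefficient of $\operatorname{tr}Q$. Since $\operatorname{tr}Q\le n\max_iQ_{ii}$, we may enlarge $p$ so that $d\ge1$. Put $\kappa=\sqrt{m/n}\ge1$, so that $np=d/\kappa$. Let $\Xi=B-\mathbb EB$ have columns $\xi_j$, and define

$$\mathcal T=\{x\in\mathbb R^n:\|x\|_\infty\le1,\ \|x\|_2^2\le n/d\},$$

$$\mathcal Y=\{y\in\mathbb R^m:|\operatorname{supp}y|\le n,\ \|y\|_2^2\le n\}.$$

**Step 1: heavy pairs.** We show that $\|S_1\|_{L^4}\le Cn$, where

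$$S_1=\sup_{x\in\mathcal T,\,y\in\mathcal Y}\sum_{i,j}b_{ij}|x_iy_j|\,\mathbb I[|x_iy_j|>1].$$

Let $\ell_j=\sum_ib_{ij}$ and $\Omega=\sum_j\ell_j^2\,\mathbb I[\ell_j>8d]$. The pairs with $|y_j|>d|x_i|$ contribute at most

$$\sum_{j:\,\ell_j\le8d}8y_j^2+\sum_{j:\,\ell_j>8d}\ell_j|y_j|\le8n+\sqrt{n\Omega}.$$

For integers $k>8d$, we have $\mathbb P(\ell_j\ge k)\le(enp/k)^k\le\kappa^{-2}(e/8)^k$. The first two moments of each summand of $\Omega$ are thus at most $Cn/m$. By independence, $\mathbb E\Omega^2\le Cn^2$, which handles these pairs.

For powers of two $s$ and $t$, let $I_s=\{i:s/2<|x_i|\le s\}$ and $J_t=\{j:t/2<|y_j|\le t\}$. Then

$$\sum_ss^2|I_s|\le4n/d,\qquad\sum_tt^2|J_t|\le4n.\tag{4}$$

Write $B(I,J)=\sum_{I\times J}b_{ij}$. The remaining pairs contribute at most $\sum st\,B(I_s,J_t)$, where the sum runs over

$$s\le1,\qquad st\ge1,\qquad t\le2ds,\qquad t\le2\sqrt n.$$

For such $(s,t)$, put $h=2ds^2\ge1$, $\eta=st/h\le1$ and $\theta=\log(e\kappa st)\ge1$. Maximizing over all row sets $I$ and column sets $J$, define

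$$\Gamma_{st}=\max_{I,J}\big\{\theta B(I,J)-e^\theta p|I||J|-2|I|\log h-2|J|\log(\kappa t)\big\}\ge0.$$

Since $\mathbb Ee^{\theta b_{ij}}\le\exp(pe^\theta)$, summing over $I$ and $J$ gives

$$\mathbb Ee^{\Gamma_{st}}\le(1+h^{-2})^n\big(1+(\kappa t)^{-2}\big)^m\le\exp(n/h^2+n/t^2).$$

Hence $\|\Gamma_{st}\|_{L^4}\le n/h^2+n/t^2+C$. Also $\log h\le\theta\log(e/\eta)$ and $\log(\kappa t)\le\theta t$. Therefore

$$st\,B(I_s,J_t)\le e\kappa p\,s^2|I_s|\,t^2|J_t|+2\eta\log(e/\eta)\,h|I_s|+2s\,t^2|J_t|+st\,\Gamma_{st}.$$

For fixed $s$, the values of $\eta$ form a geometric sequence in $(0,1]$. By (4), each of the first three terms thus sums to at most $Cn$. The sum of the last terms does not depend on $(x,y)$. Its $L^4$ norm is at most

$$\sum_{s,t}\big(n\eta/h+ns/t+Cst\big)\le Cn,$$

by geometric summation with $h\ge1$ and $s\le1\le t\le2\sqrt n$.

**Step 2: any $n$ columns.** We show that $S=\sup_{x\in\mathcal T,y\in\mathcal Y}x^\top\Xi y$ satisfies $\|S\|_{L^4}\le Cn$.

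Take a net of $\mathcal T$ and, for each support of size $n$, a net of the corresponding ball in $\mathcal Y$. There are at most $(81e\kappa^2)^n$ net pairs. For each, the terms with $|x_iy_j|>1$ contribute at most $S_1+p\|x\|_2^2\|y\|_2^2\le S_1+n$.

The other terms are independent, centered and bounded by one, with total variance at most $n/\kappa$. For $t\ge10$, the probability that their sum exceeds $tn$ for some net pair is at most

$$(81e\kappa^2)^n\big(e/(\kappa t)\big)^{tn}\le e^{-tn/2}.$$

Together with Step 1, this proves the claim.

**Step 3: the Gram matrix.** Write $\|A\|_{\mathcal T}=\sup_{x,x'\in\mathcal T}x^\top Ax'$. We show that $\mathbb E\|H\|_{\mathcal T}^2\le Cn^2$.

Let $D$ be diagonal with independent uniform $\{0,1\}$ entries. Then $H=4\mathbb E_D[D\Xi\Xi^\top(I-D)]$. For fixed $D$, the matrix in brackets has the law of $D\Xi\Xi'^\top(I-D)$, where $\Xi'$ is an independent copy of $\Xi$. Coordinate projections preserve $\mathcal T$. Jensen's inequality and symmetrization therefore give

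$$\mathbb E\|H\|_{\mathcal T}^2\le16\,\mathbb E\|\Xi\Xi'^\top\|_{\mathcal T}^2\le64\,\mathbb E\|H'\|_{\mathcal T}^2,\qquad H'=\sum_j\varepsilon_j\xi_j\xi_j'^\top,$$

with independent uniform signs $\varepsilon_j$.

Fix $t\ge1$, and put $z_j=x^\top\xi_j$ and $z_j'=x'^\top\xi_j'$. Suppose that $S$ and its copy $S'$ are at most $n\sqrt t$. Then any $n$ coordinates of $z$, or of $z'$, have squared norm at most $tn$. In particular, each of the sets $\{j:z_j^2>t\}$ and $\{j:z_j'^2>t\}$ has fewer than $n$ elements. Cauchy–Schwarz on these two sets gives

$$\sum_j|z_jz_j'|\,\mathbb I[|z_jz_j'|>t]\le2tn\qquad\text{for all }x,x'\in\mathcal T.$$

Unconditionally, the variables $\varepsilon_jz_jz_j'\mathbb I[|z_jz_j'|\le t]$ are independent and centered, with total variance at most $m/\kappa^2=n$. Their sum exceeds $10tn$ for some net pair with probability at most $81^n(e/(10t^2))^{10n}\le t^{-20}$. Thus

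$$\mathbb P(\|H'\|_{\mathcal T}>24tn)\le2\,\mathbb P(S^2>tn^2)+t^{-20}.$$

Integrating against $t\,dt$ and using Step 2 proves the claim.

**Step 4: positive semidefinite matrices.** For $Q\ne0$, let $t=\max_iQ_{ii}+(d/n)\operatorname{tr}Q$. Every vector $(\pm\sqrt{Q_{ii}/t})_i$ lies in $\mathcal T$. Apply Grothendieck's inequality to the matrix $(H_{ii'}\sqrt{Q_{ii}Q_{i'i'}})$. This gives $|\langle H,Q\rangle|\le2t\|H\|_{\mathcal T}$, so we may take $\zeta=2\|H\|_{\mathcal T}/n$. ∎

## D Proof of Theorem 3.1

Let $P$ be an orthogonal projection of rank $K$ whose range contains the columns of $U$. Define

$$X(Q)=m\langle I-Q,M\rangle,\qquad\varrho=1\wedge\frac N{\mu nmp},\qquad\nu=Kp(n+mp^2+\varrho N).$$

Then $\gamma=\varrho mp/N$, and $n\gamma\le\varrho pN$ because $N^2\ge nm$.

The function $\phi(t)=t\wedge(t^2/(\mu nmp))$ is increasing and satisfies $\phi(3t)\le9\phi(t)$. Hence $\varrho N=\phi(N)\le9\{\phi(n)+\phi(\sqrt{nm})+\phi(mp)\}$, which gives $\nu\le CKp\Psi_\mu$.

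Choose $A$ in (2) so that $\widehat UA=\widehat PU$. By (3),

$$\Delta(\widehat U)\le C\min\{nmp,\ X(\widehat P)/p\}.\tag{5}$$

For the first bound of the theorem, it therefore suffices to prove $\mathbb EX(\widehat P)\le C\nu$.

**Lemma D.1.** There is a random variable $Z\ge0$ with $\mathbb EZ\le C\nu$ such that

$$|\langle G,P-Q\rangle-X(Q)|\le\tfrac12X(Q)+Z\qquad\text{for all }Q\in\mathcal F(2\gamma).$$

*Proof.* With $\pi_{ij}=f(\lambda_{ij})$, we have $\xi_{ij}^2-b_{ij}=-\pi_{ij}^2-2\pi_{ij}\xi_{ij}$. Thus

$$G=\Lambda\Lambda^\top+\Lambda(\Xi+E)^\top+(\Xi+E)\Lambda^\top+EE^\top+H+D+F,$$

where $H$ is the off-diagonal part of $\Xi\Xi^\top$ and

$$D=-\operatorname{diag}\Big(\sum_j\pi_{ij}^2\Big),\qquad F=E\Xi^\top+\Xi E^\top-2\operatorname{diag}\Big(\sum_j\pi_{ij}\xi_{ij}\Big).$$

*The first four terms.* Write $X=X(Q)$ and $\widehat X=\langle\Lambda\Lambda^\top,P-Q\rangle=\langle\Lambda\Lambda^\top,I-Q\rangle$. The columns of $\Lambda$ lie in the range of $M$ almost surely, and $(I-Q)^2\preceq I-Q$. Cauchy–Schwarz gives

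$$|\widehat X-X|\le V_0\sqrt X,\qquad V_0=m^{-1/2}\big\|(\Lambda\Lambda^\top-mM)(M^+)^{1/2}\big\|_F,\tag{6}$$

where $M^+$ is the pseudoinverse. With $\lambda=Ur$, independence of the columns gives

$$\mathbb EV_0^2\le\mathbb E\big[\|\lambda\|_2^2\,\lambda^\top M^+\lambda\big]\le Knp^2.$$

Let $\Pi$ project onto the row space of $\Lambda$, and put $V_1=\|\Xi\Pi\|_F+\|E\|_F$. The two cross terms contribute, in absolute value,

$$2|\langle(\Xi+E)\Pi,(I-Q)\Lambda\rangle|\le2V_1\sqrt{\widehat X}\le2V_1(\sqrt X+V_0).$$

Also $|\langle EE^\top,P-Q\rangle|\le\|E\|_F^2\le V_1^2$. We have $\mathbb E\|\Xi\Pi\|_F^2\le Knp$, so Proposition 2.3 gives $\mathbb EV_1^2\le CKp(n+mp^2)$. The contribution of the first four terms thus differs from $X$ by at most $X/4+C(V_0^2+V_1^2)$, and $\mathbb E(V_0^2+V_1^2)\le C\nu$.

*The last three terms.* Apply Proposition 2.4 conditionally on $\Lambda$ to obtain $\zeta$, and put

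$$V=\|HP\|_F+\|F\|_F+\sqrt K\,pN(1+\zeta).$$

The matrix $\mathbb E[H^2\mid\Lambda]$ is diagonal with entries at most $nmp^2$, so $\mathbb E\|HP\|_F^2\le Knmp^2$. By Proposition 2.3,

$$\mathbb E\|F\|_F^2\le CKp^2(n+mp)^2+Cnmp^3.$$

Hence $\mathbb EV^2\le CKp^2N^2$. Note also that $\|D\|\le mp^2\le pN$.

Let $P^\perp=I-P$, $Q^\perp=P^\perp QP^\perp$ and $\vartheta=\operatorname{tr}(P(I-Q))\le K$. Since $\operatorname{tr}Q^2\le\operatorname{tr}Q\le K$,

$$\|P-Q\|_F^2\le2\vartheta,\qquad\operatorname{tr}Q^\perp\le\vartheta.$$

Suppose first that $\varrho=1$. Then

$$|\langle H+D+F,P-Q\rangle|\le\sqrt K\|HP\|_F+\zeta(KpN+2n\gamma)+2KpN+\sqrt{2K}\|F\|_F.$$

The right side is at most $C\sqrt KV$, whose mean is at most $C\nu$.

Suppose instead that $\varrho<1$. Then $\gamma=1/(\mu n)$ and $M\succeq\mu np^2P$. Since $M_{ii}\le p^2$, this gives

$$P_{ii}\le\gamma,\qquad\vartheta\le\frac{\varrho X}{pN},\qquad Q^\perp_{ii}\le2Q_{ii}+2P_{ii}\le6\gamma.\tag{7}$$

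Write $P-Q=P(P-Q)+P^\perp(P-Q)P-Q^\perp$. Against $H+D$, the first two pieces contribute at most $2\|(H+D)P\|_F\sqrt{2\vartheta}$. The third contributes at most $\zeta(pN\vartheta+6n\gamma)+pN\vartheta$. Using $\vartheta\le\sqrt{K\vartheta}$ and then (7),

$$|\langle H+D+F,P-Q\rangle|\le CV\sqrt\vartheta+6\zeta\varrho pN\le\frac X4+\frac{C\varrho V^2}{pN}+6\zeta\varrho pN.$$

The last two terms have mean at most $C\nu$. ∎

By the lemma, for $Q_1,Q_2\in\mathcal F(2\gamma)$,

$$\langle G,Q_1\rangle\ge\langle G,Q_2\rangle-p\quad\Longrightarrow\quad X(Q_1)\le3X(Q_2)+4Z+2p.\tag{8}$$

**A feasible comparator.** For a projection $R$ of rank at most $K$, let $J=\operatorname{diag}(\mathbb I[R_{ii}\le\gamma])$ and $R^\flat=JRJ$. Then $R^\flat\in\mathcal F(\gamma)$, and $J$ deletes at most $K/\gamma$ coordinates. For every vector $v$,

$$v^\top(I-R^\flat)v=\|(I-J)v\|_2^2+\|(I-R)Jv\|_2^2.\tag{9}$$

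If $Rv=v$, the right side is at most $2\|(I-J)v\|_2^2$.

Let $P_U$ project onto the column space of $U$. When $\varrho=1$, we obtain $X(P_U^\flat)\le2mp^2K/\gamma=2KpN$. When $\varrho<1$, (7) gives $P_U^\flat=P$, so $X(P_U^\flat)=0$. In both cases (8) yields $\mathbb EX(\widehat Q)\le C\nu$.

**Rounding.** The projection $P_{\mathcal W}$ onto $\mathcal W$ satisfies

$$P_{\mathcal W}\preceq2\widehat Q,\qquad I-P_{\mathcal W}\preceq2(I-\widehat Q).$$

By the first inequality, every candidate in Stage 3 lies in $\mathcal F(2\gamma)$. One candidate is the projection $R$ onto the column space of $P_{\mathcal W}U$, and it satisfies $X(R)\le X(P_{\mathcal W})\le2X(\widehat Q)$. A second use of (8) gives $\mathbb EX(\widehat P)\le C\nu$, as required.

**Nonnegative embeddings.** Choose $U'\in\mathbb R_+^{n\times K}$ that maximizes $\langle G,P_{U'}^\flat\rangle$ to within $p$. Comparing with $P_U^\flat$ in (8) gives $\mathbb EX(P_{U'}^\flat)\le C\nu$. By (9) and the triangle inequality, $X(P_{U'})\le2X(P_{U'}^\flat)$. Now apply (5) to $U'$.

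**The intensity matrix.** By (6),

$$\|\widehat\Lambda-\Lambda\|_F^2\le2X(\widehat P)+2V_0^2+2\|E\|_F^2+2\langle\widehat P,\Xi\Xi^\top\rangle.$$

Given $\Lambda$, the sum $s_i=\sum_j\xi_{ij}^2$ has mean and variance at most $mp$. The inequality $(x-a)_+\le x^2/(4a)$ gives $\mathbb E(s_i-2mp)_+\le1/4$. By Proposition 2.4,

$$\langle\widehat P,\Xi\Xi^\top\rangle\le3\zeta KpN+2Kmp+2\gamma\sum_i(s_i-2mp)_+.$$

Since $n\gamma\le mp$ and $N\le2(m+n)$, every term above has mean at most $CKp(m+n)$. ∎

## E Proof of Theorem 3.2

Put $k=K-1$, $\lambda_0=(1+c_0)p/2$ and $a=(1-c_0)p/6$. The clipping interval is $[\lambda_0-3a,\lambda_0+3a]$. Let $\varepsilon$ be uniform on $\{\pm1\}^k$. In both constructions, $r$ is affine in $\varepsilon$ and

$$\lambda_i(\varepsilon):=u_i^\top r=w_{i0}+w_i^\top\varepsilon\in[\lambda_0-2a,\lambda_0+2a].$$

For any $A$, we can write $\widehat u_i^\top Ar=\widehat w_{i0}+\widehat w_i^\top\varepsilon$. The $n\times k$ matrix $\widehat W$ with rows $\widehat w_i^\top$ has its columns in the column space of $\widehat U$. Call any matrix with this property *admissible*.

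If $\phi$ is the error at node $i$ before clipping, the error after clipping is at least $|\phi|\wedge a$ in absolute value. An affine function of independent signs satisfies $\mathbb E\phi^4\le3(\mathbb E\phi^2)^2$. By the Paley–Zygmund inequality, $\phi^2\ge\mathbb E\phi^2/2$ with probability at least $1/12$. Together with (3), this gives

$$\Delta(\widehat U)\ge\frac{cm}p\inf_{\widehat W\text{ admissible}}\sum_i\big(a^2\wedge\|\widehat w_i-w_i\|_2^2\big).\tag{10}$$

### E.1 Part (a)

**Construction.** For a small constant $c_1>0$, define

$$z=c_1\min\Big\{\frac{nmp}{K^2},\ n+\Big(\sqrt{nm}\wedge\frac1{\mu p}\Big)\Big\},\qquad\delta^2=\frac{pz}{nm},\qquad\delta_0^2=24k\mu p^2.$$

Then $k\delta\le a$, and $\delta_0\le a$ because $\mu\le c/K$. Let $q=\lfloor n/(4k)\rfloor\ge n/(8k)$, and set every $w_{i0}=\lambda_0$. There are three kinds of nodes.

- A set of $kq$ anchor nodes has $w_i=0$.
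- For each $l\le k$, a group of $q$ anchor nodes has $w_i=\delta_0\mathbf e_l$.
- The remaining $n_1\ge n/2$ free nodes have $w_i=\delta\sigma_i$, where $\sigma$ is uniform on $\{\pm1\}^{n_1\times k}$.

Each $w_i$ lies in the simplex with vertices $v_0=-\delta\mathbf 1$ and $v_l=v_0+2a\mathbf e_l$. Let $u_i\in\mathbb R_+^K$ be its barycentric coordinates, and let $r=(\lambda_0+v_l^\top\varepsilon)_{l=0}^k\in[c_0p,p]^K$. This realizes the stated intensities with nonnegative factors.

Let $W$ have rows $w_i^\top$, so that $M=[\lambda_0\mathbf 1,W][\lambda_0\mathbf 1,W]^\top$. For $x=(x_0,\dots,x_k)$, the anchors give

$$\|[\lambda_0\mathbf 1,W]x\|_2^2\ge q\sum_{l=1}^k\big\{\lambda_0^2x_0^2+(\lambda_0x_0+\delta_0x_l)^2\big\}\ge\frac{q\delta_0^2}3\|x\|_2^2\ge\mu np^2\|x\|_2^2.$$

Thus every $\sigma$ defines a model in $\mathcal P(\mu)$.

**Information.** Revealing the hyperedge embeddings and using (3) gives

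$$I(\sigma;B)\le Cnmk\delta^2/p=Ckz.\tag{11}$$

For a second bound, let $\mathbb P_\sigma$ be the law of one hyperedge. Put $\tau=\tanh\delta$ and $\pi_0=e^{-\lambda_0}\cosh^k\delta$. At a free node,

$$e^{-\lambda_i(\varepsilon)}=\pi_0\prod_l(1-\tau\sigma_{il}\varepsilon_l).$$

Its average over $\sigma_i$ is $\pi_0$, so $1-\pi_0\ge f(c_0p)\ge cp$. Under the reference law $\mathbb P_0$, let the anchors have their true joint law, and let each free node be absent independently with probability $\pi_0$.

Let $\varepsilon,\varepsilon'$ be conditionally independent draws from the law of $\varepsilon$ given the anchor incidences. Expanding the squared likelihood ratio gives

$$1+\chi^2(\mathbb P_\sigma\|\mathbb P_0)=\mathbb E\prod_{i\text{ free}}\Big(1+\frac{(e^{-\lambda_i(\varepsilon)}-\pi_0)(e^{-\lambda_i(\varepsilon')}-\pi_0)}{\pi_0(1-\pi_0)}\Big).$$

Each factor is nonnegative, and the law of $(\varepsilon,\varepsilon')$ does not depend on $\sigma$. Averaging over the independent rows of $\sigma$ yields

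$$\mathbb E_\sigma(1+\chi^2)\le\mathbb Ee^{s\Phi},\qquad\Phi=\prod_l(1+\tau^2\varepsilon_l\varepsilon_l')-1,\qquad s=\frac{n_1\pi_0}{1-\pi_0}\le\frac{Cn}p.$$

The products $\varepsilon_l\varepsilon_l'$ are independent, because anchor group $l$ depends only on $\varepsilon_l$. Let $P_\pm$ be the law of that group given $\varepsilon_l=\pm1$. Then

$$\omega:=\mathbb E\varepsilon_l\varepsilon_l'=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le d_{\mathrm{KL}}(P_+\|P_-).$$

By (3), $\omega\le Cq\delta_0^2/p\le C\mu np$.

Since $k\tau^2\le1$, we have $\mathbb E\Phi\le2k\delta^2\omega$, and $\Phi$ has differences bounded by $2e\delta^2$. The bound $d_{\mathrm{KL}}\le\log(1+\chi^2)$ and Jensen's inequality now give

$$I(\sigma;B)\le m\,\mathbb E_\sigma d_{\mathrm{KL}}(\mathbb P_\sigma\|\mathbb P_0)\le m\log\mathbb Ee^{s\Phi}\le Ck\big(\mu npz+z^2/m\big).\tag{12}$$

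Either $z\le2c_1n$, or $z\le2c_1(\sqrt{nm}\wedge1/(\mu p))$. Use (11) in the first case and (12) in the second. For small $c_1$, both give $I(\sigma;B)\le n_1k/64$.

**Testing.** Say that $\widehat U$ succeeds if the signs of some admissible $\widehat W$ on the free nodes differ from $\sigma$ in at most $n_1k/4$ positions. Count zero as negative.

Since $n_1\ge100K$, a fixed $\widehat U$ produces at most $(en_1/K)^{Kk}\le e^{n_1k/16}$ sign matrices. By Hoeffding's inequality, each is that close to $\sigma$ with prior probability at most $e^{-n_1k/8}$. Fano's inequality with $h=n_1k/16$ therefore bounds the success probability by $1/2$. Hence, for some $\sigma$, the estimator fails with probability at least $1/2$.

As $k\delta^2\le a^2$, each wrong sign contributes at least $\delta^2$ to the sum in (10). On failure, $\Delta(\widehat U)\ge cnmk\delta^2/p=ckz$. This proves (a).

### E.2 Part (b)

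Choose four disjoint blocks of $k$ nodes. In model $l\in\{1,2,3,4\}$, the $t$th node of block $l$ has intensity $\lambda_0+\log\cosh a+a\varepsilon_t$. Every other node has intensity $\lambda_0$. Let $r$ list these $K$ values, and let each $u_i$ be the appropriate coordinate vector. All four models lie in $\mathcal P(0)$.

In each model, $\mathbb Ee^{-\lambda_i}=e^{-\lambda_0}$ for every node, and no two nodes share a sign. The entries of $B$ are therefore i.i.d. $\mathrm{Bernoulli}(f(\lambda_0))$ in all four.

Fix $\widehat U$, and choose an admissible matrix for each model. Their concatenation is an $n\times4k$ matrix of rank at most $K$. On the $4k$ block rows, its target is $aI_{4k}$. Let $\mathcal G$ be the set of these rows whose Euclidean error is less than $a$.

By the Eckart–Young theorem for the $\mathcal G\times\mathcal G$ submatrix, the rows in $\mathcal G$ have total squared error at least $a^2(|\mathcal G|-K)$. Each other block row contributes at least $a^2$ to the four sums in (10) taken together. These sums thus total at least $a^2(4k-K)\ge a^2K$.

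For every $\widehat U$, some model consequently has $\Delta(\widehat U)\ge cKmp$. The estimator has the same law in all four models, so one of them has this loss with probability at least $1/4$. ∎
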